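# Divergence Function, Biduality, and Cubic Polynomials

Claude

*Autonomous unpublished manuscript*

A smooth, strictly convex function generates a family of divergence functions $\mathcal D^{(\alpha)}$, $\alpha\in\mathbf R$. Zhang (2004) proved that all members induce the same Riemannian metric, together with a pair of dual $\alpha$-connections that are exchanged both by $\alpha\leftrightarrow-\alpha$ and by convex conjugation. This theorem is proved here by counting degrees. The geometry at a point involves only three derivatives of the convex function, which may therefore be replaced by a cubic polynomial. For a cubic, $\mathcal D^{(\alpha)}$ is exactly affine in $\alpha$. Only the cases $\alpha=\pm1$ remain, and there the metric and connections can be read off from a bilinear pairing. The same argument serves for finite-dimensional spaces and for densities. The curvature formula, the biorthogonal coordinates, the uniqueness of the alpha representation, and the geometry of the two-parameter family $\mathcal D^{(\alpha,\beta)}$ are then derived as consequences.

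## 1 Introduction

A divergence function $D(\theta,\theta')$ is nonnegative and vanishes exactly on the diagonal. Its behavior near the diagonal is recorded by the relations of Eguchi (1983),

$$g_{ij}=-\partial_i\partial'_jD,\qquad \Gamma_{ij,k}=-\partial_i\partial_j\partial'_kD,\qquad \Gamma^*_{ij,k}=-\partial'_i\partial'_j\partial_kD. \tag{1.1}$$

Here $\partial_i=\partial/\partial\theta^i$, $\partial'_i=\partial/\partial\theta'^i$, and all derivatives are evaluated at $\theta'=\theta$. When $g$ is positive definite, these are the components of a Riemannian metric and two torsion-free connections, which do not depend on the choice of coordinates.

Throughout, write

$$a=\frac{1-\alpha}{2},\qquad b=\frac{1+\alpha}{2},\qquad\text{so that } a+b=1.$$

Zhang (2004) studied the divergence functions

$$\mathcal D^{(\alpha)}_\Phi(x,y)=\frac{a\,\Phi(x)+b\,\Phi(y)-\Phi(ax+by)}{ab} \tag{1.2}$$

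of a strictly convex $\Phi$, with limits taken at $\alpha=\pm1$, and their analogues for densities. His propositions are referred to below as Z1, ..., Z12. By his main theorem I mean the evaluation of equation 1.1 for these divergences, for every real $\alpha$, together with the resulting biduality (Z2, Z7, Z8, and his corollary 3).

**1.1 Earlier Proofs and Their Relation to This One.** The original proof expands the divergence to third order in both arguments, once for vectors and again for densities. A further calculation rewrites the result in terms of conjugate representations $\rho$ and $\tau$, where biduality becomes visible. One can shorten this by differentiating the divergence directly, as in the nonparametric treatment of Zhang (2013). That route, the shortest known to me, has three parts:

1. Differentiate the nonlinear mixture term three times.
2. Convert the result to the conjugate representations.
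3. Treat the limiting cases $\alpha=\pm1$.

The proof below keeps only the third part, which is the easy one, and replaces the other two by the factor theorem for polynomials.

The cases $\alpha=\pm1$ are classical (Amari & Nagaoka, 2000; see also Naudts & Zhang, 2018, and Wong & Yang, 2019). The closest antecedent of the reduction is remark 2.4.2 of Zhang (2004). Having computed the finite-dimensional geometry, he notes there that $a\mathcal D^{(-1)}_\Phi+b\mathcal D^{(1)}_\Phi$ induces the same geometry and agrees with $\mathcal D^{(\alpha)}_\Phi$ to third order. What this article adds is that the agreement follows from a degree count, before anything is computed, and that it yields the whole theorem.

The main theorem is proved in proposition 2 and carried over to densities, by integration, in proposition 5. The remaining propositions recover the rest of Z1–Z12. No result of Zhang (2004) is assumed.

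## 2 Divergence on a Finite-Dimensional Domain

In this section, $\Phi$ is smooth and strictly convex on an open convex set $S\subseteq\mathbf R^n$. Subscripts on $\Phi$ denote partial derivatives.

Wherever the inverse $(g^{ij})$ of the Hessian $G=(\Phi_{ij})$ or the conjugate $\Phi^*$ appears, $G$ is assumed positive definite, as the original statements also require. Then $\nabla\Phi$ is a diffeomorphism onto an open set $S'$, and the conjugate is defined by

$$\Phi^*(\nabla\Phi(x))=\langle x,\nabla\Phi(x)\rangle-\Phi(x). \tag{2.1}$$

Differentiating gives $\nabla\Phi^*=(\nabla\Phi)^{-1}$. Thus $\Phi^*$ has Hessian $G^{-1}$ and is strictly convex on every ball in $S'$, which suffices for the local relations 1.1.

**2.1 The Divergence as a Quotient.** For $x,y\in S$, let

$$N(t)=(1-t)\Phi(x)+t\,\Phi(y)-\Phi((1-t)x+ty).$$

Then

$$N(0)=N(1)=0,\qquad \mathcal D^{(\alpha)}_\Phi(x,y)=\frac{N(b)}{b(1-b)}. \tag{2.2}$$

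The limits at $b=0$ and $b=1$ are $N'(0)$ and $-N'(1)$. Whether or not $\Phi$ is convex, they are therefore given by the Bregman expression

$$\mathcal D^{(-1)}_\Phi(x,y)=\mathcal D^{(1)}_\Phi(y,x)=\Phi(y)-\Phi(x)-\langle y-x,\nabla\Phi(x)\rangle. \tag{2.3}$$

**Proposition 1.** *For every $\alpha\in\mathbf R$ with $ax+by\in S$, one has $\mathcal D^{(\alpha)}_\Phi(x,y)\ge0$, with equality exactly when $x=y$.*

**Proof.** If $x=y$, then $N=0$. Otherwise $N$ is strictly concave with zeros at $0$ and $1$. So it has the sign of $t(1-t)$, and $N'(0)>0>N'(1)$. ◇

**2.2 The Induced Statistical Manifold.** Let $\theta\mapsto\rho(\theta)$ be any smooth map from an open subset of a Euclidean space into $S$. Call $\tau=\nabla\Phi\circ\rho$ its conjugate.

**Proposition 2 (main theorem).** *For every $\alpha\in\mathbf R$, the function $\mathcal D^{(\alpha)}_\Phi(\rho(\theta),\rho(\theta'))$ induces*

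$$\begin{aligned}
g_{ij}&=\langle\partial_i\rho,\partial_j\tau\rangle=\langle\partial_i\tau,\partial_j\rho\rangle,\\
\Gamma^{(\alpha)}_{ij,k}&=a\,\langle\partial_i\partial_j\tau,\partial_k\rho\rangle+b\,\langle\partial_i\partial_j\rho,\partial_k\tau\rangle,\\
\Gamma^{*(\alpha)}_{ij,k}&=\Gamma^{(-\alpha)}_{ij,k}.
\end{aligned} \tag{2.4}$$

*The function $\mathcal D^{(\alpha)}_{\Phi^*}(\tau(\theta),\tau(\theta'))$ induces the same metric, with the two connections exchanged.*

**Proof.** The derivatives in equation 1.1 annihilate every term that depends on $\theta$ alone or on $\theta'$ alone. By equation 2.3, what is left of the divergence is

$$-\langle\tau(\theta),\rho(\theta')\rangle\quad(\alpha=-1),\qquad\quad -\langle\rho(\theta),\tau(\theta')\rangle\quad(\alpha=1).$$

This gives equation 2.4 for $\alpha=\pm1$; the two forms of $g$ agree because the Hessian is symmetric. The asserted formulas are affine in $\alpha$, so it remains to show that the induced $g,\Gamma,\Gamma^*$ are affine in $\alpha$.

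Their values at a point $\theta_0$ involve $\Phi$ only through its derivatives of order at most three at $\rho(\theta_0)$. This holds by the chain rule for $\alpha\ne\pm1$, and by the formulas just obtained for $\alpha=\pm1$. So we may replace $\Phi$ by its cubic Taylor polynomial at $\rho(\theta_0)$; convexity plays no role here. Then $N$ is a polynomial of degree at most three with roots $0$ and $1$. Hence the divergence $N(b)/(b(1-b))$ is itself affine in $b$, and so are its derivatives in $\theta,\theta'$. This proves equation 2.4.

Finally, $\nabla\Phi^*\circ\tau=\rho$. Passing from $(\Phi,\rho)$ to $(\Phi^*,\tau)$ thus exchanges $\rho$ and $\tau$ in equation 2.4, which is the same as exchanging $a$ and $b$. ◇

**Corollary 1.** *In the coordinates $x$, the divergence $\mathcal D^{(\alpha)}_\Phi(x,y)$ induces*

$$g_{ij}=\Phi_{ij},\qquad \Gamma^{(\alpha)}_{ij,k}=\frac{1-\alpha}{2}\,\Phi_{ijk},\qquad \Gamma^{*(\alpha)}_{ij,k}=\frac{1+\alpha}{2}\,\Phi_{ijk}.$$

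**Proof.** Take $\rho(x)=x$. ◇

**Remark 2.2.1.** The connections are dual with respect to $g$. Indeed, the product rule applied to $g_{ij}=a\langle\partial_i\tau,\partial_j\rho\rangle+b\langle\partial_i\rho,\partial_j\tau\rangle$ gives $\partial_kg_{ij}=\Gamma^{(\alpha)}_{ki,j}+\Gamma^{*(\alpha)}_{kj,i}$. Proposition 1, corollary 1, and equation 2.3 are Z1, Z2, and Z4.

**2.3 Curvature and Dual Coordinates.** The curvature follows from corollary 1 by a standard calculation (compare Amari, 1985), given here in matrix form. Let $\Gamma_k$ be the matrix with $(i,j)$ entry $\Gamma^i_{kj}=\sum_rg^{ir}\Gamma_{kj,r}$. By definition, $R_{ijkl}$ is the $(i,j)$ entry of

$$G\,\bigl(\partial_k\Gamma_l-\partial_l\Gamma_k+[\Gamma_k,\Gamma_l]\bigr).$$

**Proposition 3.** *The connection $\Gamma^{(\alpha)}$ of corollary 1 has curvature*

$$R^{(\alpha)}_{ijkl}=\frac{1-\alpha^2}{4}\sum_{r,s}(\Phi_{irl}\Phi_{jsk}-\Phi_{irk}\Phi_{jsl})\,g^{rs}. \tag{2.5}$$

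*In particular, $R^{(\alpha)}=R^{(-\alpha)}$ and $R^{(\pm1)}=0$.*

**Proof.** We have $\Gamma_k=aA_k$ with $A_k=G^{-1}\partial_kG$. Since $\partial_kG^{-1}=-A_kG^{-1}$, we get $\partial_kA_l-\partial_lA_k=-[A_k,A_l]$. The curvature matrix is therefore $(a^2-a)\,G[A_k,A_l]=ab\,G[A_l,A_k]$. ◇

**Example 2.3.1.** For $\Phi(x,y)=(x^2+y^2+x^2y)/2$ near the origin of $\mathbf R^2$, one finds $R^{(\alpha)}_{1212}(0)=(1-\alpha^2)/4$. So $\alpha=\pm1$ are the only values that give a flat connection for every $\Phi$.

**Proposition 4.** *Let $u=\nabla\Phi(x)$ and $v=\nabla\Phi(y)$. The Bregman divergence has the canonical form*

$$\mathcal D^{(1)}_\Phi(x,y)=\Phi(x)+\Phi^*(v)-\langle x,v\rangle=\mathcal D^{(-1)}_{\Phi^*}(u,v). \tag{2.6}$$

*For every $\alpha$, the divergence $\mathcal D^{(\alpha)}_{\Phi^*}$ induces, in the coordinates $u$, the metric $g^{ij}$ and*

$$\begin{aligned}
\tilde\Gamma^{(\alpha)i'j',k'}&=-\sum_{i,j,k}g^{ii'}g^{jj'}g^{kk'}\,\Gamma^{(\alpha)}_{ij,k}(x),\qquad \tilde\Gamma^{*(\alpha)}=\tilde\Gamma^{(-\alpha)},\\
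\tilde R^{(\alpha)i'j'k'l'}&=\sum_{i,j,k,l}g^{ii'}g^{jj'}g^{kk'}g^{ll'}\,R^{(\alpha)}_{ijkl}(x).
\end{aligned} \tag{2.7}$$

*In the same coordinates, $\mathcal D^{(\alpha)}_\Phi$ induces these quantities with $\alpha$ replaced by $-\alpha$.*

**Proof.** Equation 2.6 is equation 2.1 substituted into equation 2.3. Corollary 1, applied to $\Phi^*$, gives the metric $G^{-1}$ and the connection

$$a\,\frac{\partial g^{i'j'}}{\partial u_{k'}}=-a\sum_{i,j,k}g^{ii'}g^{jj'}g^{kk'}\Phi_{ijk},$$

because $\partial x/\partial u=G^{-1}$. By proposition 2, $\tilde\Gamma^{(\alpha)}$ and $\Gamma^{(-\alpha)}$ are one connection written in two coordinate systems, which proves the last assertion. Its curvature is $R^{(-\alpha)}=R^{(\alpha)}$, and the second line of equation 2.7 is the transformation law of this tensor. ◇

Propositions 3 and 4 contain Z3 and Z5.

## 3 Divergence on Densities

Let $\mu$ be a nonzero $\sigma$-finite measure on a sample space. Densities $p,q$ are positive and need not be normalized. Let $f$ be smooth and strictly convex on an open interval $I$, let $\rho:(0,\infty)\to I$ be strictly increasing, and put $\tau=f'\circ\rho$. Whenever $a\rho(p)+b\rho(q)$ takes values in $I$, define

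$$\mathcal D^{(\alpha)}_{f,\rho}(p,q)=\int\mathcal D^{(\alpha)}_f(\rho(p),\rho(q))\,d\mu. \tag{3.1}$$

As before, $f''>0$ is assumed wherever $f^*$ appears. By proposition 1, the functional is nonnegative and vanishes exactly when $p=q$ almost everywhere. Integrating equation 2.6 gives its canonical form (Z6),

$$\mathcal D^{(1)}_{f,\rho}(p,q)=\int\bigl(f(\rho(p))+f^*(\tau(q))-\rho(p)\tau(q)\bigr)\,d\mu=\mathcal D^{(-1)}_{f^*,\tau}(p,q). \tag{3.2}$$

**3.1 Biduality on a Statistical Model.** Consider a model $p_\theta$ for which $\rho(p_\theta)$ is smooth in $\theta$, and abbreviate $\rho(p_\theta),\tau(p_\theta)$ to $\rho,\tau$. We make the usual regularity assumption, tacit in Zhang (2004): the functionals considered are finite near the diagonal and may be differentiated under the integral sign.

**Proposition 5.** *For every $\alpha\in\mathbf R$, the function $\mathcal D^{(\alpha)}_{f,\rho}(p_\theta,p_{\theta'})$ induces*

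$$g_{ij}=\int\partial_i\rho\,\partial_j\tau\,d\mu,\qquad
\Gamma^{(\alpha)}_{ij,k}=\int\bigl(a\,\partial_i\partial_j\tau\,\partial_k\rho+b\,\partial_i\partial_j\rho\,\partial_k\tau\bigr)\,d\mu, \tag{3.3}$$

*and $\Gamma^{*(\alpha)}=\Gamma^{(-\alpha)}$. The conjugate functional $\mathcal D^{(\alpha)}_{f^*,\tau}$ induces the same metric, with the two connections exchanged.*

**Proof.** Apply proposition 2 with $n=1$ at each sample point, and integrate. ◇

**Remark 3.1.1.** This is Z8 and its corollary. Substituting $\tau=f'(\rho)$ gives the form stated in Z7:

$$\begin{aligned}
g_{ij}&=\int f''(\rho)\,\partial_i\rho\,\partial_j\rho\,d\mu,\\
\Gamma^{(\alpha)}_{ij,k}&=\int\bigl(a f'''(\rho)\,\partial_i\rho\,\partial_j\rho+f''(\rho)\,\partial_i\partial_j\rho\bigr)\,\partial_k\rho\,d\mu.
\end{aligned}$$

**3.2 Natural and Expectation Parameters.** Suppose that $f''>0$ and that $\rho(p_\theta)=\sum_i\theta^i\lambda_i$ on an open convex set of parameters, with functions $\lambda_i$ that are linearly independent modulo null sets. Put

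$$\Phi(\theta)=\int f(\rho(p_\theta))\,d\mu,\qquad \eta_i=\int\tau(p_\theta)\,\lambda_i\,d\mu.$$

Here too, $\Phi$ is assumed finite and differentiable under the integral sign.

**Proposition 6.** *The Hessian of $\Phi$ is positive definite, and*

$$\nabla\Phi(\theta)=\eta,\qquad \Phi^*(\eta)=\int f^*(\tau(p_\theta))\,d\mu,\qquad \mathcal D^{(\alpha)}_{f,\rho}(p_\theta,p_{\theta'})=\mathcal D^{(\alpha)}_\Phi(\theta,\theta').$$

**Proof.** Differentiation gives $\Phi_i=\eta_i$ and $\Phi_{ij}=\int f''(\rho)\lambda_i\lambda_j\,d\mu$, a Gram matrix of independent functions. Next,

$$\langle\theta,\eta\rangle-\Phi(\theta)=\int(\rho\tau-f(\rho))\,d\mu=\int f^*(\tau)\,d\mu.$$

The last identity follows term by term from equations 1.2 and 2.3, since $\rho(p_\theta)$ is linear in $\theta$. ◇

All of section 2 now applies with $(x,u)=(\theta,\eta)$. In particular, $\theta$ and $\eta$ are biorthogonal, and corollary 1 and proposition 4 give the remaining assertions of Z9 and Z10.

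**3.3 Measure Invariance.** Now let $f$ be an increasing bijection from $I$ onto $(0,\infty)$, and take $\rho=f^{-1}$. The integrand of equation 3.1 compares the arithmetic mean with a quasi-linear mean:

$$d(p,q)=\frac{ap+bq-\rho^{-1}(a\rho(p)+b\rho(q))}{ab}. \tag{3.4}$$

The functional is called measure invariant if $\mathcal D(\kappa p,\kappa q)=\kappa\,\mathcal D(p,q)$ for all $\kappa>0$, whenever both sides are defined. For $\beta\in\mathbf R$, write

$$s=\frac{1-\beta}{2},\qquad c=\frac{1+\beta}{2}.$$

The alpha representation with index $\beta$ is $l^{(\beta)}(p)=p^s/s$, or $\log p$ if $s=0$. In both cases its derivative is $p^{-c}$.

**Proposition 7.** *Fix any $\alpha\in\mathbf R$. The functional with integrand 3.4 is measure invariant if and only if $\rho=A\,l^{(\beta)}+C$ for constants $A>0$, $C\in\mathbf R$, and $\beta>-1$.*

**Proof.** The function $f'$ is nonnegative and strictly increasing on an open interval, so it is positive. Hence $\rho$ is smooth and $\tau=1/\rho'$. By proposition 2 with $\theta=p$, the metric induced by $d$ on $(0,\infty)$ is $g=\rho'\tau'=\tau'/\tau$.

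Assume invariance, and test it on densities that are constant on a set of finite positive measure and agree elsewhere. This gives $d(\kappa p,\kappa q)=\kappa\,d(p,q)$ for numbers $p,q$. Applying $-\partial_p\partial_q$ at $p=q=1$ yields $\kappa^2g(\kappa)=\kappa\,g(1)$. So $\tau'/\tau=c/p$ with $c=g(1)$, and $\rho'=1/\tau=Ap^{-c}$ with $A>0$. Since $\tau$ is strictly increasing, $c>0$.

Conversely, for such a $\rho$ and fixed $\kappa$, the value $\rho(\kappa p)$ is an affine function of $\rho(p)$. The quasi-linear mean therefore commutes with scaling. So does $d$, and so do its limits at $\alpha=\pm1$. ◇

**Remark 3.3.1.** This is Z11, whose original proof quotes the classification of homogeneous means in Hardy, Littlewood, and Pólya (1952). That result is not needed here. The metric $g=-\rho''/\rho'$ is the familiar index that determines a smooth quasi-linear mean (see Pratt, 1964).

Z11 lists the range $\beta\in[-1,1]$. The bound $\beta\le1$ holds exactly when $I$ is unbounded above, as it must be if $f$ is the restriction of a smooth function on $\mathbf R$. Without that condition, $\beta>1$ also occurs; $\beta=3$ gives the harmonic mean (compare Nielsen, 2020). The value $\beta=-1$ arises as a limit, as follows.

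**3.4 The Two-Parameter Family.** For $\beta>-1$, take $\rho=l^{(\beta)}$ and normalize $f$ to $\rho^{-1}/c$. This gives

$$\mathcal D^{(\alpha,\beta)}(p,q)=\frac1{abc}\int\Bigl(ap+bq-(ap^s+bq^s)^{1/s}\Bigr)\,d\mu, \tag{3.5}$$

with the mean $p^aq^b$ when $s=0$. Subtracting a linear function from $f$ does not change the divergence. With $s=1-c$, the function

$$f(t)-\frac tc=\frac{(st)^{1/s}-t}{c}$$

extends smoothly in $(c,t)$ to $c=0$, where it equals $t\log t-t$. The limiting integrand at $\beta=-1$ is thus the one given by $f(t)=t\log t-t$ and $\rho(p)=p$. It defines $\mathcal D^{(\alpha,-1)}$, the scaled Jensen difference of Rao (1987).

**Proposition 8.** *Let $\ell=\log p_\theta$. For $\alpha\in\mathbf R$ and $\beta\ge-1$, the functional $\mathcal D^{(\alpha,\beta)}$ induces the Fisher metric and the alpha-connection of index $\alpha\beta$:*

$$\begin{aligned}
g_{ij}&=\int\partial_i\ell\,\partial_j\ell\;p\,d\mu,\\
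\Gamma^{(\alpha,\beta)}_{ij,k}&=\int\Bigl(\partial_i\partial_j\ell+\frac{1-\alpha\beta}{2}\,\partial_i\ell\,\partial_j\ell\Bigr)\,\partial_k\ell\;p\,d\mu.
\end{aligned}$$

*Moreover, $\Gamma^{*(\alpha,\beta)}=\Gamma^{(-\alpha,\beta)}=\Gamma^{(\alpha,-\beta)}$ for $\beta\in[-1,1]$.*

**Proof.** In every case, including $\beta=-1$, we have $\rho=l^{(\beta)}$ and $\tau=l^{(-\beta)}$. So

$$\partial_i\rho=p^s\,\partial_i\ell,\qquad \partial_i\partial_j\rho=p^s(\partial_i\partial_j\ell+s\,\partial_i\ell\,\partial_j\ell),$$

and the same holds for $\tau$ with $c$ in place of $s$. Insert these into equation 3.3, and use $s+c=1$ and $ac+bs=(1-\alpha\beta)/2$. ◇

**Remark 3.4.1.** This is Z12. At $\beta=1$, equation 3.5 is Amari's alpha-divergence,

$$\mathcal A^{(\alpha)}(p,q)=\frac1{ab}\int(ap+bq-p^aq^b)\,d\mu.$$

At $\alpha=1$, the integrand of equation 3.2 is $p/c+q/s-p^sq^c/(sc)$, or the corresponding Kullback-Leibler integrand if $\beta=\pm1$. Hence $\mathcal D^{(1,\beta)}=\mathcal A^{(\beta)}$, and exchanging $p$ and $q$ gives $\mathcal D^{(-1,\beta)}=\mathcal A^{(-\beta)}$.

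## 4 General Discussion

The degree count explains why the mixture parameter of equation 1.2 is also the parameter of the $\alpha$-connections. A term of degree $m\ge2$ in $\Phi$ contributes to the divergence a polynomial of degree at most $m-2$ in $\alpha$, because division by $ab$ removes two roots. The metric depends on terms of degree at most two, so it is constant in $\alpha$. The connections depend on terms of degree at most three, so they are affine in $\alpha$. Both are thus fixed by the Bregman endpoints, where the only term coupling the two points is the pairing of $\rho$ with $\tau$. Exchanging the points has the same effect on this pairing as exchanging the representations, and that is biduality.

For the special case in corollary 1, direct differentiation is also short, since $-\partial_i\partial'_j\mathcal D^{(\alpha)}_\Phi=\Phi_{ij}(ax+by)$. The saving lies in the full theorem. Arbitrary representations, arbitrary models, all real $\alpha$, and both dualities come from one argument, in which no second or third derivative of the mixture term is ever computed.

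## References

Amari, S. (1985). *Differential-geometrical methods in statistics*. New York: Springer-Verlag.

Amari, S., & Nagaoka, H. (2000). *Methods of information geometry*. Providence, RI: American Mathematical Society and Oxford University Press.

Eguchi, S. (1983). Second order efficiency of minimum contrast estimators in a curved exponential family. *Annals of Statistics, 11*, 793–803.

Hardy, G. H., Littlewood, J. E., & Pólya, G. (1952). *Inequalities* (2nd ed.). Cambridge: Cambridge University Press.

Naudts, J., & Zhang, J. (2018). Rho–tau embedding and gauge freedom in information geometry. *Information Geometry, 1*, 79–115.

Nielsen, F. (2020). *The α-divergences associated with a pair of strictly comparable quasi-arithmetic means*. arXiv:2001.09660.

Pratt, J. W. (1964). Risk aversion in the small and in the large. *Econometrica, 32*, 122–136.

Rao, C. R. (1987). Differential metrics in probability spaces. In *Differential geometry in statistical inference* (pp. 217–240). Hayward, CA: Institute of Mathematical Statistics.

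Wong, T.-K. L., & Yang, J. (2019). *Pseudo-Riemannian geometry embeds information geometry in optimal transport*. arXiv:1906.00030.

Zhang, J. (2004). Divergence function, duality, and convex analysis. *Neural Computation, 16*, 159–195.

Zhang, J. (2013). Nonparametric information geometry: From divergence function to referential-representational biduality on statistical manifolds. *Entropy, 15*, 5384–5418.
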